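# Short Proofs for Active Indirect Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

An interested party who does not know an agent's rewards can try to teach it a policy by offering incentives and watching the responses. Zhang and Parkes showed that this process always terminates. We prove their convergence theorem in full by following one number for each wrong policy. The proof needs no perturbation estimate, covering or compactness, and its bound is linear in the inverse slack. We also show that the two logarithmic refinements of the theorem are false as printed. They hold, with a different constant inside the logarithm, when the centroid is taken in a slightly thickened set. One short argument proves both corrected statements without appeal to the theorems of Grünbaum or of Bertsimas and Vempala.

## Introduction

A site that pays its users to contribute rarely knows how large a payment is needed. It can, however, make an offer, see what the user does, and rule out the preferences that would not explain that behavior. In *Enabling Environment Design via Active Indirect Elicitation*, cited below as ZP, Zhang and Parkes study this procedure for an agent who plans in a Markov Decision Process (MDP).

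Their basic result, ZP Theorem 3, says that the procedure terminates correctly however the guesses are chosen. ZP Theorems 4 and 5 assert logarithmic bounds when the guess is the centroid of the remaining rewards, or an average of samples from them.

Our proof of convergence rests on one observation. Each wrong policy has a fixed linear function attached to it, and whenever the agent answers with that policy, the function drops by a fixed amount on all later guesses. Rewards are bounded, so no wrong policy can recur forever. This gives ZP Theorem 3 with its algorithm and hypotheses unchanged (Theorem 1).

The logarithmic statements cannot be proved unchanged. We prove corrected versions (Theorem 2) and give a counterexample to the originals (Theorem 3).

## Related work

The convergence argument sketched in ZP shows that a failed guess excludes a hypercube of rewards, and then counts hypercubes; see also Zhang and Parkes (2008). Counting repetitions of a policy removes both steps. The linear function we use is a difference of two policies' values. Amin, Jiang, and Singh (2017) use such differences as cuts in an ellipsoid method, and show that a cube around the true reward survives.

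Zhang, Parkes, and Chen (2009) later gave conditions for logarithmic convergence. As we recall it, their version relaxes the cuts to preserve such a cube. We have not rechecked its text, and our counterexample concerns only the statements in ZP.

The ideas behind Theorem 2 have earlier sources. Gollapudi et al. (2021) cut through the centroid of a thickened set, building on Liu, Paes Leme, and Schneider (2021). Bertsimas and Vempala (2004) replace the centroid by a sample average. Fradelizi et al. (2025) derive Grünbaum's (1960) inequality from Jensen's inequality. Lemma 2 writes that derivation with tangent lines, and reuses the same lines to handle approximate centroids.

Lobel, Paes Leme, and Vladu (2016) showed that plain centroids are slow in multidimensional binary search, because volume can be lost in directions that are already thin. Theorem 3 realizes this effect in a fixed MDP.

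## The Model

An MDP has a set $S$ of $n$ states, a finite action set $A$, transitions $P$, and a discount factor $\gamma\in(0,1)$. A policy $\tau:S\to A$ has transition matrix $P_\tau$. Its value under a reward $R\in\mathbb R^S$ is $V_R^\tau=(I-\gamma P_\tau)^{-1}R$. Its *slacks* are the numbers
$$(P_{s,\tau(s)}-P_{s,a})V_R^\tau,\qquad s\in S,\ a\ne\tau(s).$$
The set $\mathrm{IRL}^\tau$ of rewards for which $\tau$ is optimal consists of those with nonnegative slacks. For the target policy $\pi_T$ and a fixed $\epsilon>0$, let $\mathrm{IRL}_\epsilon$ be the set of rewards for which every slack of $\pi_T$ is at least $\epsilon$.

**Definition 1.** An incentive $\Delta\in\mathbb R^S$ is *admissible* if $\Delta\ge0$ and $V_\Delta^{\pi_T}(\mathit{start})\le D_{max}$. It *teaches* $R$ if it is admissible and $R+\Delta\in\mathrm{IRL}_\epsilon$. A reward is *teachable* if some incentive teaches it.

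**Assumption 1.** The agent has a fixed reward $R^*$ with $\|R^*\|_\infty\le R_{max}$. When offered $\Delta$, it displays some optimal policy for $R^*+\Delta$.

This is the model of ZP. We write
$$\rho=\frac{\epsilon(1-\gamma)}2,\qquad \kappa=1+\frac{2R_{max}}\rho,\qquad b=\frac1{1-1/e}.$$
ZP state their bounds in terms of $\delta=\rho/\gamma$. If slack were measured in Q-values, $\delta$ would take the place of $\rho$ in our upper bounds.

## The case with known rewards

A single linear test distinguishes the target from any given rival.

**Lemma 1.** *For each policy $\sigma\ne\pi_T$ there is a vector $w_\sigma$ with $\|w_\sigma\|_1\le1$ such that $w_\sigma\cdot R\ge\rho$ on $\mathrm{IRL}_\epsilon$ and $w_\sigma\cdot R\le0$ on $\mathrm{IRL}^\sigma$.*

*Proof.* Fix a state $s$ where the two policies differ, and define
$$w_\sigma\cdot R=\frac{1-\gamma}{2\gamma}\bigl(V_R^{\pi_T}(s)-V_R^\sigma(s)\bigr).$$
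Both values are within $\gamma\|R\|_\infty/(1-\gamma)$ of $R(s)$, so $\|w_\sigma\|_1\le1$. If $\sigma$ is optimal, then $w_\sigma\cdot R\le0$. Subtracting the Bellman equations of the two policies gives
$$V_R^{\pi_T}-V_R^\sigma=\gamma\sum_{i\ge0}(\gamma P_\sigma)^i\,(P_{\pi_T}-P_\sigma)V_R^{\pi_T}.$$
For $R\in\mathrm{IRL}_\epsilon$ every term is nonnegative, and the term $i=0$ contributes at least $\gamma\epsilon$ at $s$. ∎

## The case with unknown rewards

The following is the algorithm of ZP, written in terms of the set $B_t$ of rewards that satisfy its constraints before round $t$.

**Algorithm 1.** Let $\pi$ be the agent's policy without incentives. Let $B_1$ be the set of teachable $R\in\mathrm{IRL}^\pi$ with $\|R\|_\infty\le R_{max}$. For $t=1,2,\dots$:

1. If $B_t$ is empty, return FAILURE.
2. Choose a guess $\widehat R_t\in B_t$ and an incentive $\Delta_t$ that teaches it.
3. Offer $\Delta_t$ and observe the agent's policy $\pi_t$. If $\pi_t=\pi_T$, return $\Delta_t$.
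4. Set $B_{t+1}=\{R\in B_t:R+\Delta_t\in\mathrm{IRL}^{\pi_t}\}$.

A *round* is one offer. An *elicitation strategy* is a rule for step 2.

**Theorem 1** (ZP Theorem 3, with an explicit bound). *Under every elicitation strategy, Algorithm 1 stops within $1+(|A|^n-1)\kappa$ rounds. It returns an admissible incentive under which the agent follows $\pi_T$, or it returns FAILURE, in which case $R^*$ is not teachable.*

*Proof.* Suppose $\pi_t=\sigma\ne\pi_T$. By Lemma 1, $w_\sigma\cdot(\widehat R_t+\Delta_t)\ge\rho$, while $w_\sigma\cdot(R+\Delta_t)\le0$ for $R\in B_{t+1}$. Subtracting,
$$w_\sigma\cdot R\le w_\sigma\cdot\widehat R_t-\rho\qquad\text{for all }R\in B_{t+1}.\tag{1}$$
All later guesses lie in $B_{t+1}$. So along the rounds with answer $\sigma$, the number $w_\sigma\cdot\widehat R_t$ falls by at least $\rho$ each time. It stays in $[-R_{max},R_{max}]$, so there are at most $\kappa$ such rounds. There are $|A|^n-1$ choices of $\sigma$, which gives the bound.

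A returned incentive is admissible and has been seen to induce $\pi_T$. If $R^*$ is teachable, it lies in every $B_t$, so FAILURE is not returned. ∎

For a fixed MDP this bound grows like $1/\epsilon$, whereas the hypercube count can grow like $1/\epsilon^n$. A hypercube bound also follows from (1). Any two guesses are at least $\rho$ apart in the maximum norm, so a half-open cube of side $\rho$ contains at most one of them.

### Elicitation with thickened centroids

For logarithmic bounds we need one outside fact, the Brunn–Minkowski inequality (see Gardner 2002). For nonempty compact convex sets $K,K'\subset\mathbb R^n$ and $0<\lambda<1$,
$$\operatorname{vol}(\lambda K+(1-\lambda)K')\ge\operatorname{vol}(K)^\lambda\operatorname{vol}(K')^{1-\lambda}.$$

Let $L\subset\mathbb R^n$ be a convex body, and let $X$ be uniform on $L$, with mean $c$ and covariance $\Sigma$. Put $d_L(z)=\|\Sigma^{-1/2}(z-c)\|_2$.

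**Lemma 2.** *For every point $z$ and every $w\ne0$,*
$$\operatorname{vol}\{x\in L:w\cdot x\le w\cdot z\}\le b^{-1}e^{4d_L(z)}\operatorname{vol}(L).$$

*Proof.* Scale $w$ so that $Y=w\cdot(X-c)$ has variance 1. Let $F(y)=\Pr(Y\le y)$ and $G=1-F$. These functions are continuous and positive at 0. They are log-concave, by Brunn–Minkowski applied to the parts of $L$ cut off by parallel halfspaces. Let $f\ge0$ be the right derivative of $F$ at 0. The tangent lines to $\ln F$ and $\ln G$ at 0 give, for all $y$,
$$F(y)\le F(0)e^{fy/F(0)},\qquad G(y)\le G(0)e^{-fy/G(0)}.\tag{2}$$

Put $y=Y$ in (2), take logarithms, and take expectations. Both $F(Y)$ and $G(Y)$ are uniform on $(0,1)$, so their logarithms have mean $-1$. Since $\mathbb EY=0$, we get $F(0),G(0)\ge1/e$. In particular $F(0)\le1/b$.

For $y\ge0$, (2) also gives $\Pr(|Y|>y)=F(-y)+G(y)\le e^{-fy}$. Integrating this tail gives $f^2=f^2\,\mathbb EY^2\le2$. Hence $f/F(0)\le\sqrt2\,e<4$.

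Now apply the first inequality in (2) at $y=w\cdot(z-c)$. By Cauchy–Schwarz, $|y|\le d_L(z)$. ∎

Each $B_t$ is a polytope, being a bounded projection of a polyhedron. Thicken it to
$$L_t=B_t+[-\rho/2,\rho/2]^n.$$
A strategy *aims at* a point $z_t\in L_t$ if it picks any $\widehat R_t\in B_t$ with $\|\widehat R_t-z_t\|_\infty\le\rho/2$, and any incentive that teaches it. Such a guess exists by the definition of $L_t$. Algorithm 1 itself is unchanged.

**Theorem 2** (corrected ZP Theorems 4 and 5).

*(a) A strategy that aims at the centroid of $L_t$ stops within $1+n\log_b\kappa$ rounds.*

*(b) Fix $0<k<1/e$ and $0<\eta<1$. Let $b'=1/(1-k)$, and take an integer $N\ge16n/(\eta\ln(b/b'))^2$. A strategy that aims at the average of $N$ fresh independent uniform samples from $L_t$ stops within $1+n\log_{b'}\kappa$ rounds with probability at least $1-\eta$.*

*Proof.* Suppose $\pi_t=\sigma\ne\pi_T$. By (1) and $\|w_\sigma\|_1\le1$, every $x\in L_{t+1}\subseteq L_t$ satisfies
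$$w_\sigma\cdot x\le w_\sigma\cdot\widehat R_t-\rho/2\le w_\sigma\cdot z_t.$$
Here $w_\sigma\neq0$, since $w_\sigma\cdot(\widehat R_t+\Delta_t)\ge\rho$. With $d_t=d_{L_t}(z_t)$, Lemma 2 gives $\operatorname{vol}(L_{t+1})\le b^{-1}e^{4d_t}\operatorname{vol}(L_t)$.

We have $\operatorname{vol}(L_1)\le(\kappa\rho)^n$. If round $T+1$ takes place, then $B_{T+1}$ is nonempty, so $\operatorname{vol}(L_{T+1})\ge\rho^n$. In that case
$$T\ln b\le n\ln\kappa+4\sum_{t\le T}d_t.\tag{3}$$
In (a) every $d_t$ is zero, and the claim follows.

In (b), given the past, $z_t$ has the mean of the uniform distribution on $L_t$ and $1/N$ times its covariance. So $d_t^2$ has conditional mean $n/N$. Setting $d_t=0$ after the algorithm stops, we get $\mathbb Ed_t\le\sqrt{n/N}$. Let $T=1+\lfloor n\log_{b'}\kappa\rfloor$. If round $T+1$ takes place, (3) forces $4\sum_{t\le T}d_t>T\ln(b/b')$. By Markov's inequality this has probability at most $4\sqrt{n/N}/\ln(b/b')\le\eta$. ∎

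The bases of the logarithms and the sample size $O(n)$ are those of ZP. As there, samples are taken to be exactly uniform. Testing membership in $L_t$ and finding $\widehat R_t,\Delta_t$ are linear programs, so the random-walk samplers used in ZP remain available.

The bound printed in ZP is $n\log_b(R_max/\delta)$, while $\kappa=1+2R_{max}/(\gamma\delta)$. Some change is unavoidable, since the printed bound is negative when $R_{max}<\delta$. For small $\epsilon$, however, the printed bound can be attained. Every $w_\sigma$ is orthogonal to the all-ones vector, so we may take centroids after projecting $L_t$ along that vector, and aim at any preimage in $L_t$. The same proof, in dimension $n-1\ge1$, gives $1+(n-1)\log_b\kappa$ rounds. This is at most $n\log_b(R_{max}/\delta)$ once $R_{max}/\delta\ge b(3/\gamma)^{n-1}$. The same remark applies to (b), with $b'$ in place of $b$.

### Elicitation with plain centroids

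ZP Theorems 4 and 5 use $B_t$ in place of $L_t$, and allow any incentive that teaches the guess. The volume of $B_t$ does then shrink geometrically. But it has no positive lower bound, and the number of rounds can be linear in $R_{max}/\delta$.

**Theorem 3.** *For all integers $q\ge1$ and $m\ge12q$ there is an instance with two actions, $n=4m+1$ states and $R_{max}/\delta=4q$, with the following properties.*

*(a) Some strategy that always guesses the centroid of $B_t$ takes at least $mq=\frac{n-1}{16}\cdot\frac{R_{max}}\delta$ rounds.*

*(b) Some strategy that always guesses the average of $N$ uniform samples from $B_t$ takes at least $mq$ rounds with probability at least $1-mqNe^{-m/(12q)}$.*

For $q=100$, part (a) gives $25(n-1)$ rounds, while ZP Theorem 4 allows fewer than $14n$. Part (b) contradicts ZP Theorem 5 for every fixed $k$: take $q$ large, and then let $m\to\infty$ with $N=O(n)$.

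*Proof.* Take $\gamma=R_{max}=1/2$, $\epsilon=1/(4q)$ and $D_{max}=8$. Adding a constant to all rewards changes no slack, so we describe rewards as points of $[0,1]^n$.

*The MDP.* There are *outcome states* $r,x_1,\dots,x_m,y_1,\dots,y_m$, and further states $u_1,\dots,u_m,v_1,\dots,v_m$. The name of an outcome state also denotes its reward. Let $p$ be the distribution on $x_1,\dots,x_m$ with $p_j$ proportional to $2^{-j}$. The transitions are as follows.

| State | Target action leads to | Other action leads to |
|---|---|---|
| $u_j$ | $x_j$ | $r$ |
| $v_j$ | a draw from $p$ | $y_j$ |
| any outcome state | a draw from $p$ | $y_1$ |

Suppose a policy takes the target action at all outcome states, as every policy below does. On those states its value equals the reward plus a constant. Its slacks are therefore just differences of expected next-step rewards. When all slacks are positive, the policy is uniquely optimal.

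The true reward has $r=1$, every $x_j=2^{-m-1}$, and zero elsewhere. Initially, then, the agent departs from the target exactly at $u_1,\dots,u_m$.

*The offers.* For $0\le\theta\le2$, let $\Delta_{j,\theta}$ pay 2 at $r$, $2+\theta$ at $x_j$, 4 at every other $x_i$, and nothing elsewhere. It is admissible. Under this incentive and any reward in $[0,1]^n$, the target's slack is $\theta-(r-x_j)$ at $u_j$ and at least 1 elsewhere. Taking $\theta=2$ shows that every reward is teachable, so
$$B_1=\{R\in[0,1]^n:\ x_i\le r\text{ and }y_i\le p\cdot x\text{ for all }i\}.$$
If $\theta\le1-2^{-m}$, the agent departs from the target at $u_j$ alone. The only new restriction on $R$ is then $r-x_j\ge\theta$.

Put $\theta_\ell=\ell(1-2^{-m})/q$, so that $\theta_\ell-\theta_{\ell-1}\ge2\epsilon$. For $j=1,\dots,m$ in turn, the strategy offers $\Delta_{j,\theta_1},\dots,\Delta_{j,\theta_q}$. If a scheduled offer does not teach the current guess, or the schedule is exhausted, it offers $\Delta_{1,2}$ instead.

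All $mq$ scheduled offers fail, so it remains to check that they teach the guesses. Offer $(j,\ell)$ does so if the affine function
$$Z=r-x_j-\theta_{\ell-1}$$
is at most $\epsilon$ at the guess.

*The guesses.* Just before offer $(j,\ell)$, the set $B_t$ is obtained from $B_1$ by imposing $Z\ge0$ and $r-x_i\ge1-2^{-m}$ for $i<j$. It has positive volume, and on it $x_i\le2^{-m}$ for $i<j$.

Draw $R$ uniformly from $B_t$. Integrating out $y_1,\dots,y_m$ gives the weight $(p\cdot x)^m$. So, given $r$ and the other $x_i$, the coordinate $x_j$ has density proportional to $(x_j+a)^m$ on $[0,h]$, where
$$h=r-\theta_{\ell-1}\le1,\qquad a=\sum_{i\ne j}2^{j-i}x_i\le2^{j-m}+1\le2.$$
Since $Z=h-x_j$, for $0\le s\le h$ the conditional probability that $Z>s$ is
$$\frac{(h+a-s)^{m+1}-a^{m+1}}{(h+a)^{m+1}-a^{m+1}}\le\Bigl(1-\frac s{h+a}\Bigr)^{m+1}\le e^{-ms/3}.$$
For $s>h$ it is zero. Hence $\mathbb EZ\le3/m\le\epsilon$. As $\mathbb EZ$ is the value of $Z$ at the centroid, (a) follows.

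Each sample has $Z>\epsilon$ with probability at most $e^{-m/(12q)}$. If no sample does, neither does their average. A union bound over the $mqN$ samples proves (b). ∎

## Conclusions

Convergence of active indirect elicitation follows from inequality (1) and the fact that there are finitely many policies. The same inequality gives logarithmic convergence when half of its margin is spent on thickening the set of rewards and the other half on moving the guess back into that set. For centroids of the unthickened set, the stated logarithmic bounds fail.

## References

Amin, K.; Jiang, N.; and Singh, S. 2017. Repeated inverse reinforcement learning. In *Advances in Neural Information Processing Systems*, 1815–1824.

Bertsimas, D., and Vempala, S. 2004. Solving convex programs by random walks. *J. ACM* 51(4):540–556.

Fradelizi, M.; Langharst, D.; Liu, J.; Marín Sola, F.; and Tang, S. 2025. Grünbaum's inequality for Gaussian and convex probability measures. arXiv:2507.06759.

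Gardner, R. J. 2002. The Brunn–Minkowski inequality. *Bull. Amer. Math. Soc.* 39(3):355–405.

Gollapudi, S.; Guruganesh, G.; Kollias, K.; Manurangsi, P.; Paes Leme, R.; and Schneider, J. 2021. Contextual recommendations and low-regret cutting-plane algorithms. arXiv:2106.04819.

Grünbaum, B. 1960. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10(4):1257–1261.

Liu, A.; Paes Leme, R.; and Schneider, J. 2021. Optimal contextual pricing and extensions. In *Proc. SODA*.

Lobel, I.; Paes Leme, R.; and Vladu, A. 2016. Multidimensional binary search for contextual decision-making. arXiv:1611.00829.

Zhang, H., and Parkes, D. C. Enabling environment design via active indirect elicitation. Cited as ZP.

Zhang, H., and Parkes, D. C. 2008. Value-based policy teaching with active indirect elicitation. In *Proc. AAAI*, 208–214.

Zhang, H.; Parkes, D. C.; and Chen, Y. 2009. Policy teaching through reward function learning. In *Proc. 10th ACM Conference on Electronic Commerce*, 295–304.
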